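# The Minimax Cost of Temporal Dependence in Estimating Graphical Models from High Dimensional Time Series

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much information is lost to temporal dependence in the model of Qiu, Han, Liu and Caffo. Each of $n$ subjects contributes $T$ steps of a $d$ dimensional Gaussian vector autoregression whose transition matrix has spectral norm at most $\rho$. For entrywise covariance estimation with variances at most one, we find the minimax rate in all parameters. Dependence divides $T$ by $1+\log(e\Lambda)/\log(1/\rho)$, where $\Lambda$ bounds the largest covariance eigenvalue. For recovering a graph of bounded degree, the same law holds with the condition number in place of $\Lambda$, up to condition number $e^{\sqrt d}$. Without a condition number bound, every fixed $\rho>0$ forces the series length to be at least of order $d$, although order $\log d$ independent observations suffice. All lower bounds hold with symmetric transition matrices and comparable marginal variances.

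# 1 Introduction

The zeros of a Gaussian precision matrix $\Omega=\Sigma^{-1}$ define a conditional independence graph. In brain imaging this graph must be estimated from time series, and it varies across subjects. Qiu et al. (2016) gave each subject a label $u\in[0,1]$, a covariance matrix $\Sigma(u)$ that is smooth in $u$, and a vector autoregressive (VAR) transition matrix $A(u)$. If $\|A(u)\|_2\le\rho$ and $\|\Sigma(u)\|_2\le\Lambda$, their Lemma 3.1 bounds the entrywise error of a kernel estimator of $\Sigma(u_0)$ by the order

$$\left\{\frac{\xi\Lambda}{1-\rho}\sqrt{\frac{\log d}{nT}}\right\}^{1/2}+n^{-2/(2+\eta)}.\tag{1.1}$$

Here $\xi$ is the largest ratio of marginal variances and $\eta$ is a smoothness exponent. Their graph recovery guarantee is derived from this bound. For independent observations they replace the first term by $\{\log d/(nT)\}^{1/3}$, which does not involve $\Lambda$. It is natural to ask whether the spectrum of $\Sigma$ really matters once the data are dependent.

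Earlier work leaves this question open. Han et al. (2015) have the same type of spectral factor for a single series. Chen et al. (2013), Basu and Michailidis (2015), and Shu and Nan (2019) give upper bounds in terms of other dependence measures. The minimax results of Shu and Nan concern classes in which the rate for independent data is retained. Lu et al. (2018) obtain minimax rates for smoothly varying models with independent observations.

For graph recovery, existing results suggest that the spectrum should not matter. With bounded degree and edge strengths bounded below, Misra et al. (2020) recover the graph from $O(\log d)$ independent observations, whatever the condition number. Shen et al. (2026) and Tirukkonda and Dasarathy (2026) also remove the condition number for data from Glauber dynamics.

We show that in the VAR model the spectrum does matter, and that it enters through its logarithm. For a single series, with degree and edge strength fixed and condition number at most $M\in[2,e^{\sqrt d}]$, the length needed for graph recovery is of exact order

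$$\left\{1+\frac{\log M}{\log(1/\rho)}\right\}\log d.\tag{1.2}$$

We also obtain the sharp form of (1.1). The upper bounds combine standard concentration with a truncated sum of autocovariances. The main contribution is the construction showing that no estimator avoids the logarithm.

The construction draws on several known ideas. A transport operator can be diagonally similar to a symmetric operator and still have approximate eigenvalues far from its spectrum (Reichel and Trefethen, 1992; Reddy and Trefethen, 1994). Chains of this kind store memory in linear networks (Ganguli et al., 2008), and weakly coupled chains make the transition matrix hard to estimate (Tsiamis and Pappas, 2021). Bento et al. (2011) used path likelihoods to prove lower bounds for learning diffusions. Hiding one edge among many candidates follows Wang et al. (2010). Our task is to make the slow direction control a single edge of a sparse stationary graph, while keeping the transition matrix symmetric.

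Section 2 defines the model classes and the estimators. Section 3 states the results, and Section 4 presents the examples behind the lower bounds. Section 5 discusses what remains open. The proofs are in the appendices.

# 2 The Model and Method

We write $\|\cdot\|_2$, $\|\cdot\|_1$, $\|\cdot\|_{\max}$ and $\|\cdot\|_F$ for the spectral, maximum column sum, entrywise maximum and Frobenius norms. The semidefinite order is $\preceq$, and $e_j$ is a coordinate vector. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences. Throughout, $d\ge256$, $0<\rho<1$ and $L\ge0$.

## 2.1 Model

The subjects are independent and have labels $u_i=i/n$. Subject $i$ provides a stationary series

$$x_{it}=A(u_i)x_{i(t-1)}+\epsilon_{it},\qquad x_{it}\sim N_d\{0,\Sigma(u_i)\},\qquad t=1,\dots,T,$$

with Gaussian innovations independent of the past. Both $A(\cdot)$ and the differentiable positive definite function $\Sigma(\cdot)$ are unknown. The graph $G(u)$ joins $j\ne k$ when $\Omega_{jk}(u)\neq0$. The *strength* of this edge is $|\Omega_{jk}|/(\Omega_{jj}\Omega_{kk})^{1/2}$.

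For $1\le\Lambda\le d$, the class $\mathcal C$ consists of the models satisfying, for all $u$,

$$\|A(u)\|_2\le\rho,\qquad \max_j\Sigma_{jj}(u)\le1,\qquad \|\Sigma(u)\|_2\le\Lambda,\qquad \|\Sigma'(u)\|_{\max}\le L.$$

The last condition is Assumption (A1) of Qiu et al. We do not impose their second derivative condition (A2).

For $2\le M\le\infty$, $s\ge1$ and $0<\kappa\le1$, the class $\mathcal G$ consists of the models satisfying, for all $u$,

$$\|A(u)\|_2\le\rho,\qquad \|\Sigma(u)\|_2\|\Omega(u)\|_2\le M,\qquad -L\Sigma(u)\preceq\Sigma'(u)\preceq L\Sigma(u),$$

and whose target graph $G(u_0)$ has degree at most $s$ and edge strengths at least $\kappa$. Smoothness is measured here on a relative scale because edge strength is scale invariant.

## 2.2 Method

For $\ell>0$ and $\tau\ge1$, define

$$N_\tau=n\max(1,T/\tau),\qquad r(\ell,\tau)=\left(\frac{\ell}{N_\tau}\right)^{1/2}+\left(\frac{L\ell}{N_\tau}\right)^{1/3}+\frac Ln.\tag{2.1}$$

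Thus $\tau$ is the number of time points worth one independent observation. The function $r$ is nondecreasing in both arguments. Changing either argument by a constant factor changes $r$ by at most a constant factor.

We use the estimator of Qiu et al. with equal weights that sum to one. Let $\mathcal I$ index the $n_0$ labels nearest to $u_0$, and set

$$S(u_0)=\frac1{n_0T}\sum_{i\in\mathcal I}\sum_{t=1}^Tx_{it}x_{it}^{\mathsf T},\qquad n_0=\min\left\{n,\left\lceil n\left(\frac{\ell}{L^2N_\tau}\right)^{1/3}\right\rceil\right\},\tag{2.2}$$

with $n_0=n$ if $L=0$.

Call a positive definite matrix $\widetilde\Sigma$ *admissible* if the graph of its inverse has degree at most $s$ and strengths at least $\kappa$, and

$$(1-\kappa/4)\widetilde\Sigma_{UU}\preceq S(u_0)_{UU}\preceq(1+\kappa/4)\widetilde\Sigma_{UU}\quad\text{whenever }|U|\le2s+1.\tag{2.3}$$

Let $\widehat G(u_0)$ be the graph of an admissible matrix, or the empty graph if there is none. Appendix A shows that all admissible matrices have the same graph. That argument compares two candidate neighborhoods on their union, as in Misra et al. (2020).

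# 3 Theoretical Properties

The upper bounds hold at every $u_0\in[0,1]$. The lower bounds are stated at $u_0=0$. We begin with covariance estimation.

**Theorem 3.1.** *Let*

$$\tau_\Lambda=1+\frac{\log(e\Lambda)}{\log(1/\rho)},\qquad r=r(\log d,\tau_\Lambda).$$

*(1) Suppose $r\le1$, and tune (2.2) with $(\ell,\tau)=(\log d,\tau_\Lambda)$. Under every model in $\mathcal C$,*

$$\mathbb P\{\|S(u_0)-\Sigma(u_0)\|_{\max}\le Cr\}\ge1-1/d.$$

*(2) For every estimator $\widehat\Sigma$, some model in $\mathcal C$ satisfies*

$$\mathbb P\{\|\widehat\Sigma-\Sigma(0)\|_{\max}\ge c\min(1,r)\}\ge1/2.$$

*This model can be chosen with every $A(u)$ symmetric positive semidefinite and all variances in $[1/3,1]$.*

The zero estimator has error at most one, so the minimax rate is $\min(1,r)$ for all values of the parameters. The term $L/n$ is the usual discretization error of a fixed design; compare Cai and Yuan (2011).

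As an illustration, fix $\rho$ and $L>0$, let $T\ge\log d$, and take $\Lambda=d$, which allows a factor common to all coordinates. Bound (1.1) tends to zero only if $nT\gg d^2\log d$. The minimax rate, when it is below one, is

$$\left(\frac{\log^2d}{nT}\right)^{1/3}+\frac1n .$$

The polynomial factor in (1.1) can therefore be removed, but the term $\{\log d/(nT)\}^{1/3}$ for independent data is unattainable, however small the fixed $\rho$ is. The CLIME analysis of Cai et al. (2011) uses the data only through the entrywise covariance error. Hence part (1) can also replace (1.1) in Theorem 3.4 of Qiu et al.

We next consider graph recovery.

**Theorem 3.2.** *Let $\mu=\min\{\log(eM),d\}$, and put*

$$\overline\tau=\min\left\{1+\frac{\log(eM)}{\log(1/\rho)},\ \frac d{1-\rho}\right\},\qquad \underline\tau=1+\frac{\mu}{\log(1/\rho)}.$$

*(1) Suppose $\kappa\ge Cr(s\log d,\overline\tau)$, and tune (2.2) with $(\ell,\tau)=(s\log d,\overline\tau)$. Under every model in $\mathcal G$, we have $\widehat G(u_0)=G(u_0)$ with probability at least $1-1/d$.*

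*(2) Suppose $s\ge7$ and $\kappa\le c\min[1,r\{\log(ed/\mu),\underline\tau\}]$. Every estimator of $G(0)$ is wrong with probability at least $1/2$ under some model in $\mathcal G$. This model can be chosen so that, for all $u$, the matrix $A(u)$ is symmetric positive semidefinite and*

$$\|\Sigma(u)\|_2\le2,\qquad \min_j\Sigma_{jj}(u)\ge1/10,\qquad \|\Omega(u)\|_1\le M.$$

For bounded $s$ and $M\le e^{\sqrt d}$, the two rates agree up to constants. The consequences are clearest for one series.

**Corollary 3.3.** *Let $n=1$, $L=0$, $s\ge7$ and $\kappa\le c$. Let $T^*$ be the least $T$ at which some estimator recovers the graph with probability at least $2/3$ throughout $\mathcal G$. If $2\le M\le e^{\sqrt d}$, then*

$$T^*\asymp\frac{\log d}{\kappa^2}\left\{1+\frac{\log M}{\log(1/\rho)}\right\},$$

*with constants depending only on $s$. If $M=\infty$, then*

$$\frac{c\,d}{\kappa^2\log(1/\rho)}\le T^*\le\frac{Cs\,d\log d}{\kappa^2(1-\rho)}.$$

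By contrast, $Cs\kappa^{-2}\log d$ independent observations suffice when $M=\infty$ (Misra et al., 2020). Arbitrarily weak fixed dependence thus increases the sample complexity exponentially.

The usual measures of dependence do not detect this. In the models of Theorem 3.2(2), the lag $l$ autocovariance has spectral norm at most $2\rho^l$. Each coordinate has autocorrelation at most $20\rho^l$ in absolute value, and the product $\xi\Lambda$ in (1.1) is at most $40$.

The last result shows that the loss requires dynamics that are both irreversible and unknown.

**Proposition 3.4.** *Part (1) of Theorems 3.1 and 3.2 remains true with the following values in place of $\tau_\Lambda$ and $\overline\tau$.*

*(1) If every $A(u_i)\Sigma(u_i)$ is symmetric, one may take $\tau=1+1/\log(1/\rho)$.*

*(2) If the $A(u_i)$ are known and $T\ge2$, one may take $\tau=1$ after modifying $S(u_0)$.*

# 4 Examples

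This section constructs the models used in the lower bounds. Fix $\rho$ and an integer $m\ge1$. Call a family $(\Sigma_\theta,A_\theta)$, $0\le\theta\le1/5$, of stationary Gaussian VAR models *$m$-hard* if it has the following properties.

**(H1)** $\Sigma_\theta=W(I+\theta ww^{\mathsf T})W^{\mathsf T}$ for an invertible $W$ and a unit vector $w$.

**(H2)** $A_\theta$ is symmetric and $0\preceq A_\theta\preceq\rho I$.

**(H3)** For every $T$, the laws $P_\theta^T$ of $T$ consecutive observations satisfy

$$\mathrm{KL}(P_\theta^T\,\|\,P_0^T)\le\theta^2\left\{\frac14+\frac{480\,T\log(1/\rho)}m\right\}.$$

Three operations preserve these properties: multiplying the process by a nonzero scalar, applying a fixed orthogonal matrix, and appending independent Gaussian white noise coordinates with fixed positive variances.

## 4.1 A Slow Direction

The first lemma reduces the construction to linear algebra. The matrix $B$ will be the drift of a diffusion, and $H$ is that drift in coordinates where the stationary covariance is the identity.

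**Lemma 4.1.** *Let $B$ be symmetric, $W$ invertible, and $w$ a unit vector. Put $H=W^{-1}BW$, and suppose that*

$$B\succeq I/8,\qquad H+H^{\mathsf T}\succeq-I/m,\qquad \|Hw\|_2\le4/m.\tag{4.1}$$

*Then $W(I+\theta ww^{\mathsf T})W^{\mathsf T}$ is the covariance of an $m$-hard family.*

Condition (4.1) asks for an approximate null vector of a matrix whose eigenvalues are all at least $1/8$.

## 4.2 A Tridiagonal Chain

Let $\phi_j=j/(j+1)$. Let $V$ be the $m\times m$ matrix with columns

$$v_j=e_j-\phi_je_{j+1}\quad(j<m),\qquad v_m=e_m.$$

Let $\Pi=\mathrm{diag}(1,\dots,1,0)$. Let $D$ be diagonal with $D_{11}=1$, with $D_{j+1,j+1}/D_{jj}=1/3$ for $j\le m-2$, and with last ratio $1/\sqrt8$ when $m\ge2$. Define

$$H=V+\tfrac18V\Pi V^{\mathsf T},\qquad W=DV^{-1},\qquad B=WHW^{-1},\qquad w=\frac{(1,2,\dots,m)^{\mathsf T}}{(\sum_{j\le m}j^2)^{1/2}}.\tag{4.2}$$

**Lemma 4.2.** *The matrix $B$ is symmetric and tridiagonal. Moreover,*

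$$B\succeq I/4,\qquad H+H^{\mathsf T}\succeq0,\qquad V^{\mathsf T}w=w_me_m,\qquad\|Hw\|_2\le2\sqrt3/m.$$

In standardized coordinates, a disturbance travels along the chain for a time of order $m$. The scale of the observed coordinates shrinks by a constant factor at each site, so in the Euclidean norm the same motion appears as rapid decay. Each further unit of memory costs a constant factor in the condition number, which explains the logarithm.

## 4.3 Two Blocks

We now equalize the variances and make the slow direction visible, first in one covariance entry and then in one edge.

**Lemma 4.3.** *For every $m\ge1$ there is an $m$-hard family of dimension at most $18^{m-1}$ whose variances all lie in $[1/3,1]$. One of these variances equals $(1+\theta)/3$.*

**Lemma 4.4.** *For every $m\ge2$ there is an $m$-hard family of dimension $2m+2$ such that*

$$\|\Sigma_\theta\|_2\le2,\qquad\min_j(\Sigma_\theta)_{jj}\ge1/10,\qquad\|\Sigma_\theta^{-1}\|_1\le e^{8m}/2.$$

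*Its graphs have degree at most $7$. One distinguished edge is absent at $\theta=0$ and has strength at least $\theta/12$ for $\theta>0$. The other edges are the same for all $\theta$ and have strength at least $1/30$.*

# 5 Discussion

A bound on $\|A\|_2$ alone does not determine the cost of temporal dependence, even when $A$ is symmetric. The cost also grows with the logarithm of the largest covariance eigenvalue for covariance estimation, and of the condition number for graph recovery. Polynomial condition numbers already raise the required length from $\log d$ to $\log^2d$. The lower bound of order $d$ uses an exponentially large condition number, and Theorem 3.2(1) shows that $\log M\gtrsim d/\log d$ is necessary for such a bound.

Two gaps remain. When $M=\infty$ and $\rho$ is fixed, our graph bounds differ by a factor $\log d$. We also do not determine the dependence on a growing degree $s$. The graph estimator serves only to establish the statistical rate, and we make no claim about its computational cost.

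# A Proof of the Upper Bounds

We first control a single quadratic form. Write $S=S(u_0)$.

**Lemma A.1.** *Fix $v\in\mathbb R^d$. Suppose that, for each $i\in\mathcal I$, we have $v^{\mathsf T}\Sigma(u_i)v\le\sigma^2$, and the covariance matrix $\Gamma_i$ of $(v^{\mathsf T}x_{it})_{t\le T}$ satisfies $\|\Gamma_i\|_2\le2\tau\sigma^2$. For $y>0$, put $a=y/\{n_0\max(1,T/\tau)\}$. With probability at least $1-2e^{-y}$,*

$$|v^{\mathsf T}(S-\mathbb ES)v|\le4\sigma^2(\sqrt a+a).$$

*Proof.* The variable $v^{\mathsf T}Sv$ has the law of $\sum_j\lambda_jZ_j^2$, where the $Z_j$ are independent standard normals and the $\lambda_j$ are the eigenvalues of the matrices $\Gamma_i/(n_0T)$. Since $\mathrm{tr}\,\Gamma_i\le T\sigma^2$,

$$\sum_j\lambda_j\le\sigma^2,\qquad\max_j\lambda_j\le\frac{2\sigma^2}{n_0\max(1,T/\tau)}.\tag{A.1}$$

Lemma 1 of Laurent and Massart (2000) gives $|\sum_j\lambda_j(Z_j^2-1)|\le2\|\lambda\|_2\sqrt y+2\|\lambda\|_\infty y$ with probability at least $1-2e^{-y}$. Now use $\|\lambda\|_2^2\le\|\lambda\|_1\|\lambda\|_\infty$. □

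**Lemma A.2.** *For one subject, let $\gamma(l)=v^{\mathsf T}A^l\Sigma v$ and $\Gamma=\{\gamma(|t-t'|)\}_{t,t'\le T}$.*

*(1) If $|\gamma(l)|\le\sigma^2\min(1,\sqrt K\rho^l)$ for all $l\ge0$, where $K\ge1$, then $\|\Gamma\|_2\le2\sigma^2\{1+\log(eK)/\log(1/\rho)\}$.*

*(2) In all cases, $\|\Gamma\|_2\le2d\gamma(0)/(1-\rho)$.*

*Proof.* For (1), every absolute row sum of $\Gamma$ is at most

$$\sigma^2\left\{1+2\int_0^\infty\min(1,\sqrt K\rho^t)\,dt\right\}=\sigma^2\left\{1+\frac{\log K+2}{\log(1/\rho)}\right\}.$$

For (2), consider the Fourier series of the autocovariances of $\Sigma^{-1/2}x_t$. At each frequency it is a positive semidefinite matrix with trace at most $d+2\sum_{l\ge1}|\mathrm{tr}A^l|\le2d/(1-\rho)$. Its norm obeys the same bound. The symbol of the Toeplitz matrix $\Gamma$ is therefore at most $2d\gamma(0)/(1-\rho)$. □

The labels in $\mathcal I$ lie within $n_0/n$ of $u_0$. The choice (2.2) gives

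$$\frac{Ln_0}n\le r(\ell,\tau),\qquad\frac{\ell}{n_0\max(1,T/\tau)}\le r(\ell,\tau)^2.\tag{A.2}$$

*Proof of Theorem 3.1(1).* Let $v=(e_j\pm e_k)/2$. For each subject, $|\gamma(l)|\le\gamma(0)\le1$ and

$$|\gamma(l)|\le\rho^l\|v\|_2\|\Sigma v\|_2\le\rho^l\{\Lambda\gamma(0)\}^{1/2}\le\sqrt\Lambda\,\rho^l.$$

So Lemma A.1 applies with $\sigma=1$ and $\tau=\tau_\Lambda$. Take $y=4\log d$ and a union bound over these at most $2d^2$ vectors. Polarization and (A.2) give $\|S-\mathbb ES\|_{\max}\le Cr$ with probability at least $1-1/d$. The bias is at most $Ln_0/n\le r$. □

*Proof of Theorem 3.2(1).* Put $r=r(s\log d,\overline\tau)\le1$ and $\Sigma=\Sigma(u_0)$. Integrating the smoothness condition gives $e^{-r}\Sigma\preceq\Sigma(u_i)\preceq e^r\Sigma$ for $i\in\mathcal I$. For every $v$ and every subject,

$$|\gamma(l)|\le\rho^l\|v\|_2\|\Sigma(u_i)v\|_2\le\sqrt M\rho^l\gamma(0).$$

By Lemma A.2, Lemma A.1 applies with $\sigma^2=3v^{\mathsf T}\Sigma v$ and $\tau=\overline\tau$.

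For each set $U$ of size $\min(d,2s+1)$, choose a $1/4$-net of the unit sphere in the norm defined by $\Sigma_{UU}$. Such a net exists with at most $9^{2s+1}$ points, and the supremum of the absolute value of a quadratic form on the sphere is at most twice its maximum on the net (Vershynin, 2012, Lemmas 5.2 and 5.4). Take $y=Cs\log d$. A union bound and (A.2) show that, with probability at least $1-1/d$,

$$|v^{\mathsf T}(S-\Sigma)v|\le Cr\,v^{\mathsf T}\Sigma v$$

for all $v$ with at most $2s+1$ nonzero entries. By the assumption on $\kappa$, the true $\Sigma$ is then admissible.

It remains to show that any two admissible matrices $\Sigma$ and $\widetilde\Sigma$ have the same graph. Suppose that $\{j,k\}$ is an edge for $\Sigma$ only, and write $\Omega=\Sigma^{-1}$. Let $U$ consist of $j$ and its neighbors in both graphs. Put $X=(\Sigma_{UU})^{-1}$ and $\widetilde X=(\widetilde\Sigma_{UU})^{-1}$.

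The $j$th columns of both precision matrices are supported in $U$. Hence $X_{jj}=\Omega_{jj}$, $X_{jk}=\Omega_{jk}$ and $\widetilde X_{jk}=0$. The Schur complement formula gives $X_{kk}\le\Omega_{kk}$. By (2.3),

$$\pm(\widetilde X-X)\preceq\frac{\kappa/2}{1-\kappa/4}X\preceq\frac{2\kappa}3X.$$

Thus $|\Omega_{jk}|\le(2\kappa/3)(\Omega_{jj}\Omega_{kk})^{1/2}$, which contradicts the strength condition. □

*Proof of Proposition 3.4.* In case (1), $\Sigma^{-1/2}A\Sigma^{1/2}$ is symmetric and has the same eigenvalues as $A$. Hence $|\gamma(l)|\le\rho^l\gamma(0)$, and Lemma A.2(1) applies with $K=1$.

In case (2), the innovations are observed. Replace the sample covariance of subject $i$ by

$$\frac1{T-1}\sum_{t=2}^T\sum_{l\ge0}A(u_i)^l\epsilon_{it}\epsilon_{it}^{\mathsf T}\{A(u_i)^l\}^{\mathsf T}.$$

Its quadratic form at $v$ is an average of $T-1$ independent nonnegative Gaussian quadratic forms, each with mean $v^{\mathsf T}\Sigma(u_i)v$. Therefore (A.1) holds with $\tau=1$. In both cases the rest of each proof is unchanged. □

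# B Proof of Lemmas 4.1 and 4.2

*Proof of Lemma 4.1.* We construct diffusions that share a noise covariance and have nearly equal symmetric drifts. Put $B_0=B+I/m$, $H_0=H+I/m$ and $\Sigma_\theta=W(I+\theta ww^{\mathsf T})W^{\mathsf T}$. Define

$$Q=B_0\Sigma_0+\Sigma_0B_0=W(H_0+H_0^{\mathsf T})W^{\mathsf T}.$$

By (4.1),

$$Q\succeq\frac{\Sigma_0}m\succeq\frac{\Sigma_\theta}{(1+\theta)m}.\tag{B.1}$$

At $\Sigma_\theta$, the Lyapunov equation has the residual

$$R=B_0\Sigma_\theta+\Sigma_\theta B_0-Q=\theta W(H_0ww^{\mathsf T}+ww^{\mathsf T}H_0^{\mathsf T})W^{\mathsf T}.$$

Let $\widehat R=\Sigma_\theta^{-1/2}R\Sigma_\theta^{-1/2}$. Since $\|H_0w\|_2\le5/m$ and $\|\Sigma_\theta^{-1/2}W\|_2\le1$, we have $\|\widehat R\|_F\le10\theta/m$.

Work in an orthonormal eigenbasis of $\Sigma_\theta$, with eigenvalues $\lambda_j$. Define the symmetric matrix $E$ by

$$E_{jk}=-\frac{\sqrt{\lambda_j\lambda_k}}{\lambda_j+\lambda_k}\widehat R_{jk}.$$

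Then $E\Sigma_\theta+\Sigma_\theta E=-R$, and

$$(\Sigma_\theta^{-1/2}E\Sigma_\theta^{1/2})_{jk}=-\frac{\lambda_k}{\lambda_j+\lambda_k}\widehat R_{jk}.$$

Whatever the eigenvalues are, it follows that

$$\|E\|_F\le5\theta/m,\qquad\|\Sigma_\theta^{-1/2}E\Sigma_\theta^{1/2}\|_F\le10\theta/m.\tag{B.2}$$

Set $B_\theta=B_0+E$. Since $\theta\le1/5$, we have $B_\theta\succeq I/8$. Also $B_\theta\Sigma_\theta+\Sigma_\theta B_\theta=Q$. The Ornstein–Uhlenbeck process

$$dX_t=-B_\theta X_t\,dt+Q^{1/2}dZ_t,$$

driven by standard Brownian motion, thus has stationary law $N(0,\Sigma_\theta)$. Start it from this law and sample it at spacing $\Delta=8\log(1/\rho)$. The result is a stationary Gaussian VAR with $A_\theta=e^{-\Delta B_\theta}$, which satisfies (H2).

By Girsanov's formula (Liptser and Shiryaev, 2001, Chapter 7), the divergence of the path law on $[0,t]$ at $\theta$ from that at $0$ equals

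$$\mathrm{KL}\{N(0,\Sigma_\theta)\,\|\,N(0,\Sigma_0)\}+\frac t2\,\mathrm{tr}(Q^{-1}E\Sigma_\theta E).$$

The first term is $\{\theta-\log(1+\theta)\}/2\le\theta^2/4$. By (B.1) and (B.2), the second is at most

$$\frac t2(1+\theta)m\left(\frac{10\theta}m\right)^2\le\frac{60\,t\,\theta^2}m.$$

Sampling cannot increase divergence, so taking $t=T\Delta$ proves (H3). □

*Proof of Lemma 4.2.* For $m=1$, all of $V,H,B,w$ equal $1$. Let $m\ge2$ and put

$$F=V^{-1}HV=V+\tfrac18\Pi V^{\mathsf T}V,\qquad\text{so that }B=DFD^{-1}.$$

The matrix $F$ is tridiagonal, with $F_{jj}\ge1$ and $F_{j,j+1}=-\phi_j/8$. Below the diagonal, $F_{j+1,j}=-9\phi_j/8$ for $j\le m-2$, and $F_{m,m-1}=-\phi_{m-1}$.

The choice of $D$ gives $(D_{j+1,j+1}/D_{jj})^2=F_{j,j+1}/F_{j+1,j}$, so $B$ is symmetric. Its nonzero off-diagonal entries are $-3\phi_j/8$ for $j\le m-2$ and $-\phi_{m-1}/\sqrt8$. All have absolute value at most $3/8$, and Gershgorin's theorem gives $B\succeq I/4$.

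Since $\phi_j\le1$, diagonal dominance gives $V+V^{\mathsf T}\succeq0$. Hence $H+H^{\mathsf T}\succeq0$.

For $j<m$ we have $v_j^{\mathsf T}w=w_j-\phi_jw_{j+1}=0$. Thus $V^{\mathsf T}w=w_me_m$ and $Hw=Vw$. Finally,

$$(Vw)_j=\frac{j-(j-1)^2/j}{(\sum_{k\le m}k^2)^{1/2}},$$

where the numerator lies in $[1,2]$ and $\sum_{k\le m}k^2\ge m^3/3$. Therefore $\|Hw\|_2\le2\sqrt3/m$. □

# C Proof of Lemmas 4.3 and 4.4

We keep the notation of (4.2). Forward substitution shows that $V^{-1}$ is lower triangular with

$$(V^{-1})_{jk}=k/j\qquad(k\le j).\tag{C.1}$$

*Proof of Lemma 4.3.* Lemmas 4.1 and 4.2 give an $m$-hard family with $W=DV^{-1}$. By (C.1), the last row of $W$ is proportional to $w^{\mathsf T}$. Multiply the process by a scalar so that its last variance is $1+\theta$.

Let $a_j$ be the $j$th variance at $\theta=0$. It is proportional to $D_{jj}^2\nu_j$, where

$$\nu_j=\sum_{k\le j}(k/j)^2=\frac j3+\frac12+\frac1{6j}.$$

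Since $1\le\nu_{j+1}/\nu_j\le2$, we have $4\le a_j/a_{j+1}\le9$. As $a_m=1$, this gives $1\le a_j\le9^{m-1}$.

For each $j$, put $b_j=\lceil a_j\rceil$ and append $b_j-1$ white noise coordinates of variance one. Apply to this group of $b_j$ coordinates an orthogonal matrix that sends the original coordinate direction to $(1,\dots,1)^{\mathsf T}/\sqrt{b_j}$. If the original coordinate has variance $a\in[a_j,(1+\theta)a_j]$, every coordinate in the group now has variance $(a+b_j-1)/b_j\in[1,3]$.

The last coordinate is unchanged, because $b_m=1$. The total dimension is at most $m9^{m-1}\le18^{m-1}$. Dividing the process by $\sqrt3$ finishes the proof. □

*Proof of Lemma 4.4.* We first attach a node, indexed by $0$, whose conditional variance responds to $\theta$. We then turn that conditional variance into an edge.

**Step 1: attaching the node.** Put $g=w+e_m$, $f=V^{-1}(H-I)g$ and $\delta=1/(30m^2)$. Define

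$$\bar V=\begin{pmatrix}1&0\\g&V\end{pmatrix},\quad\bar D=\begin{pmatrix}1&0\\0&\delta D\end{pmatrix},\quad\bar B=\begin{pmatrix}1&\delta(Df)^{\mathsf T}\\\delta Df&B\end{pmatrix},\quad\bar w=\begin{pmatrix}0\\w\end{pmatrix},$$

and $\bar W=\bar D\bar V^{-1}$.

We have $\|D\|_2\le1$, $\|g\|_2\le2$, $\|V\|_2\le2$ and $\|H-I\|_2\le3/2$. Also $\|V^{-1}\|_2\le m$ by (C.1). Consequently,

$$\|f\|_2\le3m,\qquad\|\bar V\|_2\le4,\qquad\|\bar V^{-1}\|_2\le3m.$$

Since $\|\delta Df\|_2\le1/10$ and $B\succeq I/4$, the symmetric matrix $\bar B$ satisfies $\bar B\succeq I/8$.

With $F=V^{-1}HV=D^{-1}BD$, block multiplication gives

$$\bar V^{-1}\begin{pmatrix}1&0\\0&H\end{pmatrix}\bar V=\begin{pmatrix}1&0\\f&F\end{pmatrix},\qquad\bar D^{-1}\bar B\bar D=\begin{pmatrix}1&\delta^2(D^2f)^{\mathsf T}\\f&F\end{pmatrix}.$$

Therefore

$$\left\|\bar W^{-1}\bar B\bar W-\begin{pmatrix}1&0\\0&H\end{pmatrix}\right\|_2\le4\cdot3m\delta^2\cdot3m=\frac1{25m^2}.$$

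Together with Lemma 4.2, this verifies (4.1) for $(\bar B,\bar W,\bar w)$. Lemma 4.1 yields an $m$-hard family, whose coordinates we call $y_0,\dots,y_m$.

**Step 2: its precision matrix.** Put $\vartheta=\theta/(1+\theta)\le1/6$ and $\alpha=1+\|g\|_2^2\in[3,5]$. The precision matrix of $y$ is $K=\bar D^{-1}P\bar D^{-1}$, where

$$P=\bar V^{\mathsf T}(I-\vartheta\bar w\bar w^{\mathsf T})\bar V,\qquad\bar V^{\mathsf T}\bar w=(1+w_m,0,\dots,0,w_m)^{\mathsf T}.$$

The diagonal entries satisfy

$$P_{00}=\alpha-\vartheta(1+w_m)^2\in[5\alpha/6,\alpha],\qquad P_{jj}\in[5/6,2]\quad(j\ge1).$$

The only nonzero entries above the diagonal are

$$P_{j,j+1}=-\phi_j\ \ (1\le j<m),\qquad P_{0,m-1}=-\phi_{m-1},\qquad P_{0m}=(1+w_m)(1-\vartheta w_m).$$

Each has absolute value at least $1/2$. The graph of $K$ thus does not depend on $\theta$, has degree at most $3$, and has strengths at least $1/10$. Moreover, $K_{00}=P_{00}$, and $K_{jj}\ge5/(6\delta^2)\ge3\alpha$ for $j\ge1$.

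**Step 3: creating the edge.** Append independent white noises $\zeta_0,\dots,\zeta_m$ of variance $1/\alpha$, and rotate to the coordinates $x_j^\pm=(\zeta_j\pm y_j)/\sqrt2$. The family remains $m$-hard. Its precision matrix is

$$\Omega=\frac12\begin{pmatrix}\alpha I+K&\alpha I-K\\\alpha I-K&\alpha I+K\end{pmatrix}.$$

The degree is at most $2\cdot3+1=7$. There are three kinds of edges.

- The pair $\{0^+,0^-\}$ has strength $\vartheta(1+w_m)^2/(\alpha+K_{00})$. This vanishes at $\theta=0$ and is otherwise at least $\vartheta/10\ge\theta/12$.
- For $j\ge1$, the pair $\{j^+,j^-\}$ has strength $(K_{jj}-\alpha)/(K_{jj}+\alpha)\ge1/2$.
- Each edge $\{j,k\}$ of $K$ gives four edges of strength $|K_{jk}|/\{(\alpha+K_{jj})(\alpha+K_{kk})\}^{1/2}$. This is at least $1/30$, because $\alpha+K_{jj}\le3K_{jj}$ for every $j$.

**Step 4: the norm bounds.** We have $\|\bar W\|_2\le1+3m\delta\le1.1$. So the covariance of $y$, and hence that of $x$, has norm at most $1.1^2\cdot1.2<2$. Each variance of $x$ is at least $1/(2\alpha)\ge1/10$.

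Each column of $P$ has at most four nonzero entries, each at most $5$ in absolute value. Also $D_{mm}^{-2}\le9^{m-1}$. Hence

$$\|\Omega\|_1\le\alpha+\|K\|_1\le5+20\,\delta^{-2}9^{m-1}\le2001\,m^49^m\le e^{8m}/2.$$

The last inequality holds at $m=2$. It persists because $m^49^m$ grows by a factor less than $e^8$ at each step. □

# D Proof of the Lower Bounds

The following lemma hides one perturbed block among many unperturbed ones.

**Lemma D.1.** *Take an $m$-hard family of dimension $b$, with $q=\lfloor d/b\rfloor\ge16$. Put $\tau=1+m/\log(1/\rho)$, and suppose that*

$$0<\theta_*\le\tfrac1{200}\min\{1,r(\log q,\tau)\}.$$

*Let $\theta(u)=\theta_*\{1-Lu/(2\theta_*)\}_+^2$. For $a=1,\dots,q$, let $\Sigma^{(a)}(u)$ be block diagonal, with $\Sigma_{\theta(u)}$ in block $a$, with $\Sigma_0$ in the other $q-1$ blocks, and with the identity on any remaining coordinates.*

*Each $\Sigma^{(a)}$ satisfies $-L\Sigma\preceq\Sigma'\preceq L\Sigma$. Moreover, there are symmetric transition matrices $0\preceq A^{(a)}(u)\preceq\rho I$ under which every estimator of $a$ has average error probability at least $1/2$.*

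*Proof.* By (H1), $0\preceq\partial_\theta\Sigma_\theta\preceq\Sigma_\theta$. Since $|\theta'(u)|\le L$, the smoothness claim follows.

Let the blocks evolve independently, with white noise on the remaining coordinates. Write $\mathbb P_a$ for the law of all the data, and $\mathbb P_0$ for the law when no block is perturbed.

If $m>\log(1/\rho)$, use the transition matrices of the hard family. In this case $\tau\le2m/\log(1/\rho)$, and (H3) applies. Otherwise use zero transition matrices. Then $\tau\le2$, and a subject contributes divergence at most $T\theta_*^2/4$. In both cases, each subject contributes at most $961\,\theta_*^2\max(1,T/\tau)$.

Only subjects with $Lu_i<2\theta_*$ contribute at all. Thus, reading $\theta_*/0$ as infinity,

$$\mathrm{KL}(\mathbb P_a\|\mathbb P_0)\le961\,N_\tau\theta_*^2\min(1,2\theta_*/L),\tag{D.1}$$

and the divergence is zero when $\theta_*\le L/(2n)$.

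By assumption, $\theta_*$ is at most $3/200$ times one of the three terms of $r(\log q,\tau)$. For either of the first two terms, (D.1) is at most $(\log q)/4$. For the third, the divergence is zero. By Fano's inequality, the average error probability is at least

$$1-\frac{q^{-1}\sum_a\mathrm{KL}(\mathbb P_a\|\mathbb P_0)+\log2}{\log q}\ge\frac12.\qquad\square$$

*Proof of Theorem 3.1(2).* Let $m$ be the largest integer with $18^{m-1}\le\min(\Lambda,\sqrt d)$. Then $m\ge1$ and $18^m>\sqrt\Lambda$, so $m\ge c\log(e\Lambda)$. Use the block of Lemma 4.3, for which $q\ge\lfloor\sqrt d\rfloor\ge16$. Lemma D.1 allows $\theta_*=c\min(1,r)$.

All variances lie in $[1/3,1]$. The norm of each block is at most its trace, hence at most $\Lambda$. The relative smoothness bound gives $|\Sigma'_{jk}|\le L(\Sigma_{jj}\Sigma_{kk})^{1/2}\le L$. So all $q$ models belong to $\mathcal C$.

Their covariance matrices at $u=0$ are pairwise at least $\theta_*/3$ apart in the entrywise maximum norm. An estimate with error below $\theta_*/6$ therefore identifies $a$, and Lemma D.1 gives the result. □

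*Proof of Theorem 3.2(2).* If $M\ge e^{16}$, use the block of Lemma 4.4 with

$$m=\min\{\lfloor(\log M)/8\rfloor,\ \lfloor d/32\rfloor-1\}\ge2.$$

The assembled matrices satisfy $\|\Sigma\|_2\le2$ and $\|\Omega\|_2\le\|\Omega\|_1\le M/2$. Their condition numbers are thus at most $M$.

If $2\le M<e^{16}$, take the $1$-hard family that Lemma 4.1 gives for $B=W=w=1$. Append one white noise of variance one, and rotate as in Step 3 of Appendix C. This block has eigenvalues $1$ and $1+\theta$, and $\|\Omega\|_1=1$. Its only possible edge has strength $\theta/(2+\theta)\ge\theta/12$. Set $m=1$ in this case.

In both cases $c\mu\le m\le\mu$ and $q\ge\max\{16,d/(8\mu)\}$. It follows that $\log q\ge\frac13\log(ed/\mu)$. If the constant in the theorem is small enough, Lemma D.1 therefore applies with $\theta_*=12\kappa$, and $\kappa\le1/30$.

All $q$ models then lie in $\mathcal G$ and have the stated properties. At $u=0$, the distinguished edge is present in block $a$ and in no other block. Recovering $G(0)$ identifies $a$, so Lemma D.1 gives the result. □

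*Proof of Corollary 3.3.* Here $r(\ell,\tau)=\{\ell/\max(1,T/\tau)\}^{1/2}$. Theorem 3.2(1) gives $T^*\le Cs\kappa^{-2}\overline\tau\log d$.

Put $\ell=\log(ed/\mu)\ge1$, and let $c$ be the constant of Theorem 3.2(2). For $\kappa\le c$, that part applies whenever $T\le c^2\kappa^{-2}\underline\tau\ell$. If $M\le e^{\sqrt d}$, then $\mu=\log(eM)\asymp\log M$ and $\ell\ge\frac12\log d$. If $M=\infty$, then $\mu=d$, $\ell=1$ and $\overline\tau=d/(1-\rho)$. Substituting these values proves both claims. □
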